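\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\U}{\mathcal U^\Lambda(P)}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Tight Uncertainty Quantification Bounds over R\'enyi Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A R\'enyi ambiguity set constrains the divergence from a baseline model at a continuum of orders. The risk-sensitive bound of Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang uses one order at a time, and it can be infinite when the worst-case expectation is finite. We strengthen it by cutting the quantity of interest (QoI) into layers and giving each layer its own order. For every baseline model, every nontrivial R\'enyi ambiguity set and every non-negative QoI, the new bound overestimates the worst-case bias by a factor of less than $4.11$. No factor below $e$ is possible. With $m$ orders per layer, the best factor is $1+\Theta(m^{-1/2})$. A factor of $14$ is achieved by quantile levels and orders computed from the ambiguity set alone. When every order is constrained, the layered bound is asymptotically exact, uniformly over QoIs supported on rare events.
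\end{abstract}

\section{Introduction}
Failure rates, moment generating functions and other risk-sensitive quantities of interest (QoIs) depend on the tail of a model, which is the part least constrained by data. Robust uncertainty quantification (UQ) bounds such a quantity over a set of alternative models. Building on \cite{ACD}, Birrell et al.\ \cite{BDKRW} showed how to encode a tail stress test in R\'enyi divergence constraints at all orders, and proved an upper bound over the resulting ambiguity set. In this paper we prove a stronger bound under the same hypotheses, together with a converse that holds in every instance.

\subsection{Ambiguity Sets, Worst Cases, and Layers}\label{sec:intro}
Let $P$ be a probability measure on $(\Omega,\mathcal M)$ and let $\|\cdot\|_c$ be the norm of $L^c(P)$. Let $\Lambda:[0,\infty)\to[0,\infty]$ vanish at $0$ and be finite near $0$. The ambiguity set of \cite{BDKRW} is
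\[
\U=\left\{Q\ll P:\ \log E_P\big[(dQ/dP)^{1+\lambda}\big]\le\Lambda(\lambda)\text{ for all }\lambda>0\right\}.
\]
We call $\lambda$ the \emph{order} of a constraint; the corresponding R\'enyi index is $1+\lambda$. For $\tau\ge0$, the goal is to determine the worst-case expectation and the worst-case bias,
\[
W(\tau)=\sup_{Q\in\U}E_Q[\tau],\qquad \Xi(\tau)=W(\tau)-E_P[\tau].
\]
After exponentiating, the main UQ result of \cite{BDKRW} reads as follows.

\begin{proposition}[{\cite[Theorem 5.9]{BDKRW}}]\label{prop:old}
For measurable $\tau\ge0$, and with $\infty\cdot0=\infty$,
\begin{equation}\label{eq:H}
W(\tau)\le H(\tau)\equiv\inf_{c>1}\ e^{\frac{c-1}{c}\Lambda\left(\frac1{c-1}\right)}\|\tau\|_c .
\end{equation}
\end{proposition}

Equality holds when $\Lambda$ is built from a power tilt of $\tau$ itself \cite[Theorem 6.3]{BDKRW}. For a general pair $(\Lambda,\tau)$, three lines of work go further.
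\begin{enumerate}
\item The worst case under a \emph{single} constraint has an exact formula \cite{PS,DN}, recently extended to quantum states in \cite{RB}. Minimizing it over the order improves \eqref{eq:H}.
\item For \emph{events}, the best single order gives the exact answer. This is the optimal conversion theorem of Riess et al.\ \cite{Riess}, stated there for differential privacy; see also \cite{Asoodeh}. Integrating the event bound over the level sets of $\tau$ gives another bound on $W(\tau)$.
\item If the normalization of $Q$ is dropped, $W$ becomes the associate norm of a generalized grand Lebesgue space. Duality expresses such a norm as an infimum over all decompositions of $\tau$ into a series of functions \cite{Fio}. Rearrangement formulas are known for particular growth regimes of $\Lambda$ \cite{FK,AL,ALM}. These are norm equivalences, and they do not control the bias.
\end{enumerate}
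Numerical methods for intersections of ambiguity sets are developed in \cite{SSPK}.

The bounds in the first two items can both be infinite while $W(\tau)<\infty$ (Section \ref{sec:PL}). One order is not enough, because different heights of $\tau$ are reached with different rarity. Treating every level set separately is also wasteful, because it spends the same constraint many times. We take an intermediate route. For an interval $J\subset[0,\infty)$ with endpoints $a\le a'$, define the \emph{layer}
\[
\tau_J=\int_J1_{\tau>s}\,ds=\min\{(\tau-a)_+,\,a'-a\}.
\]
Applying the single-constraint formula to each layer gives, for all $Q\in\U$,
\begin{equation}\label{eq:new}
E_Q[\tau]\le\inf_{\{J_j\}}\ \sum_j\ \inf_{c>1,\ y\in\R}\left\{y+e^{\frac{c-1}{c}\Lambda\left(\frac1{c-1}\right)}\big\|(\tau_{J_j}-y)_+\big\|_c\right\},
\end{equation}
where $\{J_j\}$ runs over countable partitions of $[0,\infty)$ into intervals. One layer and $y=0$ give back \eqref{eq:H}. The inequality \eqref{eq:new} is easy. Our main result is that it can always be reversed up to a universal constant.

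\subsection{Outline of the Results}
\begin{enumerate}
\item Theorem \ref{thm:main} shows that \eqref{eq:new} overestimates $\Xi(\tau)$ by a factor of at most $\frac43(1+\log8)<4.11$. If each layer may use $m\ge2$ orders, the factor is at most $(1+1/\sqrt{m-1})^2$. No growth, convexity or smoothness condition is placed on $\Lambda$.
\item Theorem \ref{thm:explicit} removes the search over layers and orders. A recursion involving only $\Lambda$ produces quantile levels and orders that achieve the factor $14$ for all $P$ and $\tau$.
\item Theorem \ref{thm:lower} shows that the best factor is at least $e$ for one order per layer and at least $1+\sqrt{2/m}$ for $m$ orders. The rate $m^{-1/2}$ is therefore sharp.
\item Theorem \ref{thm:rare} shows that, when $\Lambda$ is finite everywhere, the factor tends to $1$ uniformly as $P(\tau>0)\to0$.
\end{enumerate}
Section \ref{sec:examples} compares the bounds on two ambiguity sets from \cite{BDKRW}. The theorems are proved in the appendices.

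Several of the tools are classical. Layers are standard in insurance pricing \cite{Wang}. The recursion adapts the discretizing sequences used for rearrangement-invariant norms \cite{GP}, and its analysis uses total positivity \cite{Karlin}. The covering lemma behind Theorem \ref{thm:main} compares a mixture of exponentials with a piecewise choice among them, in the spirit of the mixture and stitching boundaries of \cite{HRMS}. Its proof uses a shifted grid, as in \cite{HM}.

\section{Ambiguity Sets as Intersections of Divergence Balls}

\subsection{Background on Single-Order Bounds}
Set
\[
\eta=\inf_{\lambda>0}\Lambda(\lambda)/\lambda,\qquad\beta=\liminf_{\lambda\to\infty}\Lambda(\lambda)/\lambda\in[\eta,\infty].
\]
We make three harmless conventions. If $\eta=0$ then $\U=\{P\}$ by Jensen's inequality, so we assume $\eta>0$. By Fatou's lemma, passing to the lower semicontinuous envelope of $\Lambda$ does not change $\U$, and it can only lower $H$; so we take $\Lambda$ lower semicontinuous. Finally, $W(\tau)=\infty$ if $E_P[\tau]=\infty$, so a \emph{QoI} will be a $P$-integrable function $\tau:\Omega\to[0,\infty)$. We write $S(s)=P(\tau>s)$.

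For $\lambda\ge0$ and $f=dQ/dP$, put
\[
\Phi_\lambda(z)=\int_1^z(z-y)y^{\lambda-1}dy,\qquad D_\lambda(Q)=E_P[\Phi_\lambda(f)].
\]
Thus $D_\lambda$ is convex, $D_\lambda(P)=0$, and $D_0$ is the relative entropy. For $\lambda>0$ we have $D_\lambda(Q)=(E_P[f^{1+\lambda}]-1)/(\lambda(1+\lambda))$. Define
\[
b(\lambda)=\frac{e^{\Lambda(\lambda)}-1}{\lambda(1+\lambda)}\quad(\lambda>0),\qquad b(0)=\liminf_{\lambda\downarrow0}b(\lambda).
\]
The function $b$ is lower semicontinuous and $b(\lambda)\ge\eta/(1+\lambda)$. Let
\[
\B_\lambda=\{Q\ll P:D_\lambda(Q)\le b(\lambda)\},\qquad\B_\infty=\{Q\ll P:f\le e^\beta\}.
\]
Then $\U=\bigcap_{0<\lambda<\infty}\B_\lambda$. Passing to the limit along suitable sequences of orders shows that $\U\subset\B_0\cap\B_\infty$. For $F\subset[0,\infty]$, define
\[
W_F(\tau)=\sup\Big\{E_Q[\tau]:Q\in\bigcap_{\lambda\in F}\B_\lambda\Big\},\qquad\Xi_F(\tau)=W_F(\tau)-E_P[\tau].
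\]
Both functionals are sublinear, $W_F$ is monotone, and $W\le W_F$. For a single order $\lambda\in(0,\infty)$ with $\Lambda(\lambda)<\infty$, one has \cite{PS,DN}
\begin{equation}\label{eq:single}
W_\lambda(\tau)=\inf_{y\in\R}\left\{y+e^{\Lambda(\lambda)/(1+\lambda)}\|(\tau-y)_+\|_{1+1/\lambda}\right\}.
\end{equation}
At the endpoints, $W_0$ is the usual relative entropy bound and $W_\infty$ is a conditional value-at-risk. These formulas serve to evaluate our bounds and are not used in the proofs.

\begin{lemma}\label{lem:int}
Let $0<\lambda<\infty$ and let $F\subset[0,\lambda]$ be finite. If $W_F(\tau)<\infty$ then $\|\tau\|_{1+1/\lambda}<\infty$.
\end{lemma}
\begin{proof}
Let $g\in L^{1+\lambda}(P)$ be a probability density. By convexity, $(1-\eps+\eps g)P$ satisfies the constraints in $F$ for small $\eps>0$. Hence $E_P[\tau g]<\infty$ for every such $g$, and the converse of H\"older's inequality applies.
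\end{proof}

\subsection{Event Bounds and Hockey-Stick Profiles}\label{sec:events}
The \emph{profile} of $Q$ is $\delta_Q(z)=E_P[(f-z)_+]$ for $z\ge1$ and $\delta_Q(z)=E_P[(z-f)_+]$ for $0<z\le1$. Tonelli's theorem gives the well-known representation $D_\lambda(Q)=\int_0^\infty z^{\lambda-1}\delta_Q(z)\,dz$ (cf.\ \cite{SV}). For $g\ge0$ and $0\le\lambda<\infty$, set
\[
N_\lambda[g]=\frac1{b(\lambda)}\int_0^\infty z^{\lambda-1}g(z)\,dz,
\]
with $N_\lambda=0$ if $b(\lambda)=\infty$. Then $Q\in\B_\lambda$ if and only if $N_\lambda[\delta_Q]\le1$.

Call $(t,d)$ \emph{admissible} if $0<t<1$ and $0\le d\le1-t$. The profile of Bernoulli$(t+d)$ relative to Bernoulli$(t)$ is the tent
\[
\delta_{t,d}(z)=\begin{cases}(d-t(z-1))_+,&z\ge1,\\(d-(1-t)(1-z))_+,&z\le1.\end{cases}
\]
Restricting the expectations that define $\delta_Q$ to $A$ and to $A^c$ gives
\begin{equation}\label{eq:dpi}
\delta_{t,d}\le\delta_Q\qquad\text{if }t=P(A)\in(0,1)\text{ and }d=(Q(A)-t)_+ .
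\end{equation}

Let $\Delta(t)$ be the largest admissible $d$ with $N_\lambda[\delta_{t,d}]\le1$ for all $\lambda$. Put $q(t)=t+\Delta(t)$, $q(0)=0$ and $q(1)=1$. By joint convexity of $f$-divergences, $\Delta$ is concave. Also $\Delta(t)=1-t$ exactly when $t\ge e^{-\eta}$. Hence $\Delta$ is continuous and positive on $(0,1)$, and $q$ is non-decreasing. Moreover $q(t)\le e^\beta t$ for $t>0$.

Each order confines $d$ to an interval starting at $0$, so $W(1_A)=\inf_\lambda W_\lambda(1_A)=q(P(A))$. This is the one-sided form of the result of \cite{Riess}. It yields the level-set bound
\[
W(\tau)\le I(\tau)\equiv\int_0^\infty q(S(s))\,ds .
\]

The next lemma builds a model with prescribed gains on the level sets of $\tau$.

\begin{lemma}\label{lem:hull}
Let $Z$ be a non-empty set of admissible pairs whose first coordinates are at least $t_{\min}>0$. Let $\Gamma$ be the least non-negative concave function on $[0,1]$ with $\Gamma(t)\ge d$ for all $(t,d)\in Z$. For every QoI $\tau$ there is a probability measure $Q$ with bounded density such that
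\[
\delta_Q\le\sup_{(t,d)\in Z}\delta_{t,d},\qquad Q(\tau>s)=S(s)+\Gamma(S(s))\quad\text{for all }s .
\]
\end{lemma}
\begin{proof}
We have $0\le\Gamma(t)\le\min\{t/t_{\min},1-t\}$. So $g=1+\Gamma'$ is a bounded, non-increasing probability density on $(0,1)$. Fix $z$ and let $M=\sup_Z\delta_{t,d}(z)$. If $z\ge1$, minimality gives $\Gamma(t)\le M+(z-1)t$, whence
\[
\int_0^1(g-z)_+\,dt=\max_t\{\Gamma(t)-(z-1)t\}\le M.
\]
If $z\le1$, likewise $\int_0^1(z-g)_+\,dt=\max_t\{\Gamma(t)-(1-z)(1-t)\}\le M$.

Let $\tau^*$ be the non-increasing rearrangement of $\tau$ on $(0,1)$. Write the conditional expectation of $g$ given $\tau^*$ as $\varphi(\tau^*)$, and set $dQ=\varphi(\tau)\,dP$. Then $Q(\tau>s)=\int_0^{S(s)}g\,dt$, and Jensen's inequality gives $\delta_Q(z)\le M$.
\end{proof}

\section{Layered UQ Bounds for Risk-Sensitive QoIs}

\subsection{A Bound That Is Tight in Every Instance}
\begin{definition}
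For $m\ge1$, the \emph{layered bound} is
\[
L_m(\tau)=\inf\sum_jW_{F_j}(\tau_{J_j}).
\]
The infimum is over countable partitions of $[0,\infty)$ into intervals $J_j$ and over sets $F_j\subset[0,\infty]$ with at most $m$ elements. We also put $L_H(\tau)=\inf_{\{J_j\}}\sum_jH(\tau_{J_j})$.
\end{definition}

\begin{theorem}[Layered UQ bound]\label{thm:main}
For all $P$ and $\Lambda$, every QoI $\tau$ and every $m\ge1$,
\begin{equation}\label{eq:chain}
W(\tau)\le L_m(\tau)\le L_1(\tau)\le\min\Big\{H(\tau),\ \inf_{\lambda\in[0,\infty]}W_\lambda(\tau),\ I(\tau)\Big\},
\end{equation}
and
\begin{equation}\label{eq:main}
L_m(\tau)-E_P[\tau]\le C_m\big(W(\tau)-E_P[\tau]\big),
\end{equation}
where
\[
C_1=\tfrac43(1+\log8)<4.11,\qquad C_m=\Big(1+\frac1{\sqrt{m-1}}\Big)^2\quad(m\ge2).
\]
The estimate \eqref{eq:main} remains true if only orders in $(0,\infty)$ are allowed. In particular, it holds with $C_1$ for the right side of \eqref{eq:new}.
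\end{theorem}

The proof is in Appendix \ref{app:main}.

\begin{remark}
On the logarithmic scale of \cite{BDKRW}, the theorem gives
\[
\log L_1(\tau)-1.42\le\sup_{Q\in\U}\log E_Q[\tau]\le\log L_1(\tau).
\]
The bias form \eqref{eq:main} is stronger, since it stays informative as $\U$ shrinks to $\{P\}$. For bounded $\tau$, applying it to $\sup\tau-\tau$ gives a lower UQ bound whose bias is tight to the same factor.
\end{remark}

\subsection{Layers Computed from the Ambiguity Set}
For $0\le\lambda<\infty$ and $0<t<1$, let $\rho(\lambda,t)=N_\lambda[\delta_{t,\Delta(t)}]\in[0,1]$. This is the fraction of the constraint of order $\lambda$ used by the worst model for an event of probability $t$. For $\lambda>0$,
\[
\rho(\lambda,t)=\frac{q(t)^{1+\lambda}t^{-\lambda}+(1-q(t))^{1+\lambda}(1-t)^{-\lambda}-1}{e^{\Lambda(\lambda)}-1}.
\]
Let $t_*=\sup\{t\in(0,1):q(t)=e^\beta t\}$, with $\sup\emptyset=0$. Then $t_*\le e^{-\beta}\le e^{-\eta}$.

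\begin{definition}\label{def:rec}
Set $t_0=e^{-\eta}$. If $t_j>t_*$, let $t_{j+1}$ be the smallest $t\ge t_*$ for which some $\lambda\in[0,\infty)$ satisfies
\[
\rho(\lambda,\cdot)\ge\tfrac12\quad\text{on }(t,t_j],
\]
and let $\lambda_j$ be such an order. If $t_j=t_*>0$, put $t_{j+1}=0$ and $\lambda_j=\infty$. Stop if $0$ is reached.
\end{definition}

\begin{theorem}[Explicit layers]\label{thm:explicit}
The sequence $t_j$ is well defined and strictly decreasing, and it reaches or converges to $0$. For any $P$ and any QoI $\tau$, let $a_j=\inf\{s\ge0:S(s)\le t_j\}$, with $\inf\emptyset=\infty$, and put
\[
B(\tau)=a_0+\sum_{j\ge0}W_{\lambda_j}\big(\tau_{[a_j,a_{j+1})}\big).
\]
Then
\[
\Xi(\tau)\le B(\tau)-E_P[\tau]\le14\,\Xi(\tau).
\]
In particular, $W(\tau)<\infty$ if and only if $B(\tau)<\infty$.
\end{theorem}

The proof, in Appendix \ref{app:explicit}, glues the single-order worst cases of the layers into one member of $\U$.

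\section{Properties of the Layered Bounds}
Both results of this section are proved in Appendix \ref{app:properties}.

\subsection{Optimality of the Rate}
Let $\underline C_m>1$ solve $x\log x-x+1=1/m$. Then $\underline C_m\le\underline C_1=e$. Since $x\log x-x+1\le(x-1)^2/2$ for $x\ge1$, we also have $\underline C_m\ge1+\sqrt{2/m}$.

\begin{theorem}\label{thm:lower}
For every $m\ge1$ and $C<\underline C_m$ there are a finite probability space, a function $\Lambda$ and a QoI $\tau$ with $L_m(\tau)>C\,W(\tau)$. Consequently, the best constant $C_m^*$ in \eqref{eq:main} satisfies
\[
e\le C_1^*<4.11,\qquad\sqrt{\frac2m}\le C_m^*-1\le\frac2{\sqrt{m-1}}+\frac1{m-1}\quad(m\ge2).
\]
\end{theorem}

We do not determine the exact value of $C_m^*$.

\subsection{Exactness for Rare Events}
For QoIs carried by rare events, it is enough to apply Proposition \ref{prop:old} to each layer.

\begin{theorem}\label{thm:rare}
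Suppose that $\Lambda$ is finite on $[0,\infty)$. For every $\eps>0$ there is $t>0$, depending only on $\Lambda$ and $\eps$, such that
\[
W(\tau)\le L_1(\tau)\le L_H(\tau)\le(1+\eps)W(\tau)
\]
for all $P$ and all QoIs with $P(\tau>0)\le t$.
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{A Gain at the Large Deviations Scale}
Let $\Lambda(\lambda)=n\lambda(1+\lambda)$. This sub-Gaussian set is the one generated by a Gaussian mean shift, and $H(\tau)=\inf_{c>1}e^{n/(c-1)}\|\tau\|_c$. Take $A_2\subset A_1$ with $P(A_1)=e^{-4n}$ and $P(A_2)=e^{-16n}$, and let
\[
\tau=e^n1_{A_1}+e^{9n}1_{A_2}.
\]
The two summands are layers of $\tau$. Using $c=2$ for the first and $c=4/3$ for the second gives $L_H(\tau)\le2$. On the other hand,
\[
\frac1n\log H(\tau)\ge\inf_{c>1}\ \max\Big\{1-\frac4c+\frac1{c-1},\ 9-\frac{16}c+\frac1{c-1}\Big\}=\frac13 .
\]
Indeed, both expressions equal $1/3$ at $c=3/2$, the first decreases on $(1,2]$, and the second increases on $[4/3,\infty)$. One cut therefore lowers the bound from at least $e^{n/3}$ to at most $2$.

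\subsection{The Power-Law Stress Test}\label{sec:PL}
Take the power-law set of \cite[Section 4.1]{BDKRW} with parameter $r_0=1/2$. Here $e^{\Lambda(\lambda)}=2^{-\lambda}/(1-\lambda)$ for $\lambda<1$, and $\Lambda=\infty$ otherwise. Let $X$ be standard exponential under $P$ and put
\[
\tau=g(X)1_{X\ge4},\qquad g(x)=e^{x/2}x^{-5/4}.
\]

\begin{enumerate}
\item \emph{Finitely many orders give no bound.} We have $\|\tau\|_c=\infty$ for all $c>2$. So $H(\tau)=\infty$, and Lemma \ref{lem:int} gives $W_F(\tau)=\infty$ for every finite $F$.

\item \emph{The optimal event bounds give no bound.} Let $x\ge4$, $t=e^{-x}$ and $d=\sqrt{xt}$. For $1/2\le\lambda<1$,
\[
\int_1^\infty z^{\lambda-1}\delta_{t,d}\,dz\le d\int_1^{2d/t}z^{\lambda-1}dz\le4xe^{-x(1-\lambda)/2}\le\frac3{1-\lambda}.
\]
This integral increases with $\lambda$, and the integral over $(0,1)$ is at most $1$. Since $(1-\lambda)b(\lambda)$ is bounded away from $0$ on $[0,1)$, the numbers $N_\lambda[\delta_{t,d}]$ are bounded uniformly in $\lambda$ and $x$. By convexity, $\Delta(e^{-x})\ge c_0\sqrt x\,e^{-x/2}$ for some $c_0>0$. As $g'\ge\frac3{16}g$ on $[4,\infty)$,
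\[
I(\tau)\ge\int_4^\infty\Delta(e^{-x})g'(x)\,dx\ge\frac{3c_0}{16}\int_4^\infty x^{-3/4}dx=\infty .
\]

\item \emph{The layered bound is finite.} For $j\ge2$, let $\tau_j$ be the layer between $g(2^j)$ and $g(2^{j+1})$, and take $c=2+2^{-j}$. Since $\tau_j\le\min\{\tau1_{X\ge2^j},e^{2^j}\}$,
\[
E_P[\tau_j^c]\le e\,E_P[\tau^21_{X\ge2^j}]\le e\,2^{-3j/2}.
\]
The prefactor in \eqref{eq:H} is at most $(2^j+1)^{1-1/c}$. Hence $H(\tau_j)=O(2^{-j/4})$. The remaining bottom layer is bounded, so $L_H(\tau)<\infty$.
\end{enumerate}
For this particular $\Lambda$, finiteness of $W(\tau)$ can also be deduced from the small Lebesgue norm formula of \cite{FK}. Theorem \ref{thm:explicit} decides finiteness for every $\Lambda$.

\appendix

\section{Proof of the Bound with Explicit Layers}\label{app:explicit}

For non-negative functions $g,h$ on $(0,\infty)$, write $g\prec h$ if $g(z')h(z)\le g(z)h(z')$ whenever $z\le z'$. For $\lambda\le\mu$, multiply this inequality by $z^{\lambda-1}(z')^{\mu-1}-z^{\mu-1}(z')^{\lambda-1}\ge0$ and integrate over $z<z'$. This gives
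\begin{equation}\label{eq:TP}
g\prec h,\quad\lambda\le\mu\qquad\Longrightarrow\qquad N_\mu[g]\,N_\lambda[h]\le N_\lambda[g]\,N_\mu[h].
\end{equation}
We use \eqref{eq:TP} only for functions that have bounded support and are at most $\min\{z,1\}$, so all the integrals are finite.

\begin{lemma}\label{lem:tents}
Let $(t,d)$ and $(t',d')$ be admissible with $t\le t'$. Consider the conditions
\[
\text{\rm(a)}\quad d'/t'\le d/t,\qquad\qquad\text{\rm(b)}\quad d'/(1-t')\ge d/(1-t).
\]
If both hold, then $\delta_{t',d'}\prec\delta_{t,d}$. If only {\rm(a)} holds, then $\delta_{t',d'}\le\delta_{t,d}$. If only {\rm(b)} holds, then $\delta_{t,d}\le\delta_{t',d'}$.
\end{lemma}
\begin{proof}
The tent $\delta_{t,d}$ has height $d$ at $z=1$, and its feet are at $1-d/(1-t)$ and $1+d/t$. Suppose both conditions hold. Then either both tents vanish, or both are non-zero and each foot of $\delta_{t',d'}$ lies weakly to the left of the corresponding foot of $\delta_{t,d}$. In the latter case $\delta_{t',d'}/\delta_{t,d}$, taken with values in $[0,\infty]$, is non-increasing on each side of $1$.

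If only (a) holds, then $d'\le d$ and the base of $\delta_{t',d'}$ lies inside that of $\delta_{t,d}$. The last case is symmetric.
\end{proof}

Since $\Delta$ is concave and non-negative, $\Delta(t)/t$ is non-increasing and $\Delta(t)/(1-t)$ is non-decreasing. Lemma \ref{lem:tents} and \eqref{eq:TP} give
\begin{equation}\label{eq:rhoTP}
\rho(\mu,t')\rho(\lambda,t)\le\rho(\lambda,t')\rho(\mu,t)\qquad(\lambda\le\mu,\ t\le t').
\end{equation}
If $b(\lambda)<\infty$, then $\rho(\lambda,\cdot)$ is continuous and positive on $(0,1)$.

\begin{lemma}\label{lem:active}
Let $t\in(t_*,t_0]$. Then $\rho(\cdot,t)$ is upper semicontinuous, tends to $0$ at infinity, and equals $1$ at some $\mu\in[0,\infty)$. For this $\mu$, all $\lambda$, and $0<t'<t<t''<1$,
\begin{equation}\label{eq:three}
\min\{\rho(\lambda,t'),\rho(\lambda,t'')\}\le\rho(\lambda,t)\max\{\rho(\mu,t'),\rho(\mu,t'')\}\le\rho(\lambda,t).
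\end{equation}
\end{lemma}
\begin{proof}
The function $(\lambda,t,d)\mapsto N_\lambda[\delta_{t,d}]$ is a continuous function times $1/b(\lambda)$, so it is upper semicontinuous. For $\lambda>0$ it is at most $((1+d/t)^\lambda-1)/(e^{\Lambda(\lambda)}-1)$. Since $t>t_*$, we have $\log(1+\Delta(t)/t)<\beta$. So this bound tends to $0$ as $\lambda\to\infty$, uniformly near $(t,\Delta(t))$. Hence $M(t,d)=\sup_\lambda N_\lambda[\delta_{t,d}]$ is attained and upper semicontinuous near that point.

If $t<t_0$, then $\Delta(t)<1-t$, and $M(t,d)>1$ for admissible $d>\Delta(t)$. Thus $M(t,\Delta(t))=1$. Letting $t\uparrow t_0$ gives the same at $t_0$.

For \eqref{eq:three}, apply \eqref{eq:rhoTP} to the pair $t'<t$ if $\lambda\le\mu$, and to the pair $t<t''$ if $\mu\le\lambda$.
\end{proof}

We can now check Definition \ref{def:rec}. If $t_j>t_*$, then Lemma \ref{lem:active} and continuity show that some $t<t_j$ qualifies. The orders that qualify for a given $t<t_j$ form a compact set, which shrinks as $t$ decreases. So a smallest $t$ exists, and $t_{j+1}<t_j$. Moreover,
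\begin{equation}\label{eq:sep}
\min\{\rho(\lambda,t_j),\rho(\lambda,t_{j+1})\}\le\tfrac12\quad\text{for all }\lambda,\qquad\text{provided }t_{j+1}>t_* .
\end{equation}
Otherwise \eqref{eq:three} and continuity would give $\rho(\lambda,\cdot)\ge1/2$ on a longer interval.

Call $t_0=v_0>\dots>v_n>0$ an \emph{initial segment} if $v_j=t_j>t_*$ for $j<n$ and $v_n\ge t_n$.

\begin{lemma}\label{lem:sum}
For an initial segment and any $\lambda\in[0,\infty)$, the numbers $x_j=\rho(\lambda,v_j)$ satisfy
\[
\sum_{j=0}^nx_j\le3,\qquad\sum_{j=0}^{n-1}\max\{x_j,x_{j+1}\}\le4 .
\]
\end{lemma}
\begin{proof}
We may assume $n\ge2$ and $b(\lambda)<\infty$, so that $0<x_j\le1$. By \eqref{eq:three}, the sequence is unimodal. By \eqref{eq:sep}, $\min\{x_j,x_{j+1}\}\le1/2$ for $j\le n-2$.

For $1\le j\le n-2$, take $\mu$ with $\rho(\mu,t_j)=1$. Then \eqref{eq:sep} gives $\rho(\mu,t_{j\pm1})\le1/2$, so \eqref{eq:three} gives $\min\{x_{j-1},x_{j+1}\}\le x_j/2$. Let $l$ maximize $x_j$ over $j\le n-1$. Moving outward from $l$, induction gives $x_j\le2^{-|j-l|}$ for $j\le n-1$.

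If $x_n\le x_{n-1}$, the terms on each side of $l$, including $x_n$, sum to at most $1$. If $x_n>x_{n-1}$, unimodality lets us take $l=n-1$, and the same is true. This proves the first inequality. By unimodality, the second sum is at most $\sum_jx_j+\max_jx_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
If the recursion never stops, Lemma \ref{lem:sum} gives $\rho(\lambda,t_j)\to0$ for every $\lambda$. Taking $\lambda$ with $b(\lambda)<\infty$ shows that $t_j\to0$. In all cases, therefore, $\tau=\tau_{[0,a_0)}+\sum_j\tau_{[a_j,a_{j+1})}$ almost surely, and so $W(\tau)\le B(\tau)$. Note that $s\in[a_j,a_{j+1})$ if and only if $S(s)\in(t_{j+1},t_j]$.

\emph{Step 1: the pairs to be glued.} Fix an initial segment and models $Q_j\in\B_{\lambda_j}$ for $j<n$. Put $h_j=\delta_{v_j,\Delta(v_j)}$ and
\[
Z_j=\Big\{\Big(S(s),\tfrac12\big(Q_j(\tau>s)-S(s)\big)_+\Big):v_{j+1}<S(s)\le v_j\Big\},\qquad g_j=\sup_{(t,d)\in Z_j}\delta_{t,d},
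\]
with $g_j=0$ if $Z_j$ is empty. By \eqref{eq:dpi}, $g_j\le\delta_{(P+Q_j)/2}$. Convexity then gives $N_{\lambda_j}[g_j]\le1/2$.

On the other hand, $\rho(\lambda_j,\cdot)\ge1/2$ on $[v_{j+1},v_j]$. Since $N_{\lambda_j}[\delta_{t,d}]$ is strictly increasing in $d$, it follows that $d\le\Delta(t)$ for all $(t,d)\in Z_j$.

\emph{Step 2: the cost at other orders.} For $(t,d)\in Z_j$, Step 1 gives
\[
\frac dt\le\frac{\Delta(v_{j+1})}{v_{j+1}},\qquad\frac d{1-t}\le\frac{\Delta(v_j)}{1-v_j}.
\]
By Lemma \ref{lem:tents}, either $\delta_{t,d}\prec h_{j+1}$ or $\delta_{t,d}\le h_{j+1}$. In both cases $(\delta_{t,d}-h_{j+1})_+\prec h_{j+1}$. In the same way, $h_j\prec(\delta_{t,d}-h_j)_+$. Both relations pass to the supremum over $Z_j$.

Fix $\lambda$ and let $x_j=N_\lambda[h_j]=\rho(\lambda,v_j)$. We have $N_{\lambda_j}[g_j]\le1/2\le\min\{N_{\lambda_j}[h_j],N_{\lambda_j}[h_{j+1}]\}$, so \eqref{eq:TP} yields
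\[
N_\lambda[(g_j-h_{j+1})_+]\le x_{j+1}\quad\text{if }\lambda\ge\lambda_j,\qquad N_\lambda[(g_j-h_j)_+]\le x_j\quad\text{if }\lambda\le\lambda_j .
\]

\emph{Step 3: gluing.} Let $Z$ consist of all the $Z_j$ together with the pairs $(v_j,\Delta(v_j))$, $0\le j\le n$. Let $Q$ and $\Gamma$ be given by Lemma \ref{lem:hull}. Then
\[
\delta_Q\le\sum_{j=0}^nh_j+\sum_{j=0}^{n-1}\min\{(g_j-h_j)_+,(g_j-h_{j+1})_+\}.
\]
Step 2 and Lemma \ref{lem:sum} give $N_\lambda[\delta_Q]\le7$ for all $\lambda$. By convexity, $(6P+Q)/7\in\U$.

We have $\Gamma(t)=1-t$ on $[t_0,1]$ and $\Gamma(t)\ge t\Delta(v_n)/v_n$ on $[0,v_n]$. Therefore
\begin{align*}
7\,\Xi(\tau)\ge\int_0^\infty\Gamma(S(s))\,ds
&\ge a_0-E_P[\tau_{[0,a_0)}]+\frac{\Delta(v_n)}{v_n}\int_{S\le v_n}S(s)\,ds\\
&\quad+\frac12\sum_{j<n}\int_{v_{j+1}<S\le v_j}\big(Q_j(\tau>s)-S(s)\big)_+ds .
\end{align*}
When $v_{j+1}=t_{j+1}$, the supremum over $Q_j$ of the $j$th integral in the sum is at least $\Xi_{\lambda_j}(\tau_{[a_j,a_{j+1})})$. There are three cases.
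\begin{itemize}
\item If the recursion never stops, take $v_n=t_n$ and let $n\to\infty$.
\item If $t_n=t_*=0$, let $v_n\downarrow0$ and use monotone convergence.
\item If $t_n=t_*>0$, take $v_n=t_*$. Then $\Delta(v_n)/v_n=e^\beta-1$, so the term containing this factor is at least $\Xi_\infty(\tau_{[a_n,a_{n+1})})$.
\end{itemize}
In each case, taking the supremum over the $Q_j$ gives $14\,\Xi(\tau)\ge B(\tau)-E_P[\tau]$.
\end{proof}

\section{Proof of the Layered UQ Bound}\label{app:main}

At a worst-case model, the optimality conditions write $\tau$ as a mixture of powers of the density. The following lemma replaces this mixture, one interval at a time, by at most $m$ of its terms.

\begin{lemma}[Covering lemma]\label{lem:cover}
Let $\mu_1<\dots<\mu_n$, $\alpha_i>0$ and $w_i\ge0$, and put
\[
k_i(u)=\frac{\alpha_ie^{\mu_iu}}{\sum_l\alpha_le^{\mu_lu}}.
\]
For $m\ge1$ and $C>C_m$, there are a finite partition of $\R$ into intervals $U_j$ and numbers $\gamma_{ji}\ge0$, at most $m$ of them non-zero for each $j$, such that
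\[
\sum_i\gamma_{ji}k_i\ge1\quad\text{on }U_j,\qquad\sum_{j,i}\gamma_{ji}w_i\le C\sum_iw_i .
\]
\end{lemma}
\begin{proof}
The case $n=1$ is trivial, so let $n\ge2$. The function $\kappa(u)=\log\sum_l\alpha_le^{\mu_lu}$ is strictly convex. Each $k_i$ is log-concave and extends continuously to $[-\infty,\infty]$. It attains its maximum $M_i$ at the point $u_i$ where $\kappa'=\mu_i$, and $-\infty=u_1<\dots<u_n=\infty$. Put
\[
r_i(u)=k_i(u)/M_i=\exp\big(\mu_iu-\kappa(u)-\kappa^*(\mu_i)\big),
\]
where $\kappa^*$ is the Legendre transform. As $\kappa^*$ is convex, $i\mapsto r_i(u)$ is unimodal. As $r_l/r_i$ is monotone and $r_i(u_i)=1$, for real $u$ we have
\begin{equation}\label{eq:chernoff}
r_l(u)\le r_i(u)\,r_l(u_i)\qquad\text{if }u\le u_i,\ l\ge i,\quad\text{or if }u\ge u_i,\ l\le i .
\end{equation}

\emph{The case $m=1$.} Fix $u$. Among the indices with $r_i(u)<1/8$ and $u_i\ge u$, let $i$ be the smallest, if there is one. By \eqref{eq:chernoff}, $\sum_{l\ge i}k_l(u)\le r_i(u)<1/8$. The indices with $u_i\le u$ are treated symmetrically. This is Chernoff's bound on both sides, and it gives
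\begin{equation}\label{eq:mass}
\sum_{i:\,r_i(u)\ge1/8}k_i(u)\ge\frac34 .
\end{equation}

Let $K$ be a large integer and $p=8^{-1/K}$. For $1\le\nu\le K$, give the interval $V_{i\nu}=\{u\in\R:r_i(u)\ge p^\nu\}$ the cost $w_i/(M_ip^\nu)$ and the weight
\[
y_{i\nu}=\tfrac43M_i(p^{\nu-1}-p^\nu)\quad(\nu<K),\qquad y_{iK}=\tfrac43M_ip^{K-1}.
\]
Suppose $r_i(u)\ge1/8$, and let $\nu$ be least with $u\in V_{i\nu}$. The intervals with first index $i$ that contain $u$ have total weight $\frac43M_ip^{\nu-1}\ge\frac43k_i(u)$. By \eqref{eq:mass}, every point is covered with total weight at least $1$. The weighted cost is
\[
\tfrac43\big(1+K(8^{1/K}-1)\big)\sum_iw_i,
\]
which is at most $C\sum_iw_i$ for large $K$.

Choose one point in each atom of the finite algebra generated by the $V_{i\nu}$, and list the points in increasing order. The point--interval incidence matrix has consecutive ones in each column, so it is totally unimodular. The covering linear program therefore has an integral optimum \cite[Chapter 19]{Sch}. Thus some subfamily of the $V_{i\nu}$ covers $\R$ at total cost at most $C\sum_iw_i$. Shrink its members to a partition into intervals, and use the single coefficient $1/(M_ip^\nu)$ on the piece that comes from $V_{i\nu}$.

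\emph{The case $m\ge2$.} Lay consecutive half-open segments $Y_1,\dots,Y_n$ of lengths $M_1,\dots,M_n$ on the real line. For $y\in Y_i$, put
\[
r(y,u)=r_i(u),\qquad u(y)=u_i,\qquad\omega(y)=w_i/M_i .
\]
Outside the segments put $r=\omega=0$, with $u(y)=-\infty$ on the left and $u(y)=\infty$ on the right. Then $\int r(y,u)\,dy=1$ for all $u\in[-\infty,\infty]$, and $\int\omega\,dy=\sum_iw_i$. Let $\theta(y)=\int_{-\infty}^yr(y',u(y))\,dy'\in[0,1]$. For real $u$, \eqref{eq:chernoff} gives
\begin{equation}\label{eq:tails}
\begin{aligned}
\int_{-\infty}^yr(y',u)\,dy'&\le\theta(y)\,r(y,u)&&\text{if }u\ge u(y),\\
\int_y^\infty r(y',u)\,dy'&\le(1-\theta(y))\,r(y,u)&&\text{if }u\le u(y).
\end{aligned}
\end{equation}

Fix $h\in(0,1)$ and a grid $y_l=y_0+lh$, $l\in\mathbb Z$. Call $y_l$ a cut point if $m-1$ divides $l$. The non-empty sets among
\[
U_j=\R\cap\big[u(y_{j(m-1)}),\,u(y_{(j+1)(m-1)})\big)
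\]
form a finite partition of $\R$.

Let $u\in U_0$; the other $U_j$ are treated identically. The function $r(\cdot,u)$ is unimodal and at most $1$. Among the $m-1$ cells of $[y_0,y_{m-1}]$, pick one nearest to a fixed maximizer of $r(\cdot,u)$, and bound $r$ on it by $1$. On every other cell, bound $r$ by its value at the endpoint facing the chosen cell. These endpoints are $y_1,\dots,y_{m-2}$. Together with \eqref{eq:tails}, this gives
\[
1-h\le\theta(y_0)\,r(y_0,u)+h\sum_{l=1}^{m-2}r(y_l,u)+(1-\theta(y_{m-1}))\,r(y_{m-1},u).
\]
After division by $1-h$, this is an inequality of the required form with at most $m$ indices.

A cut point $y$ receives the weights $\theta(y)$ and $1-\theta(y)$ from its two windows. The total cost is therefore at most
\[
\frac1{1-h}\Big(\sum_{\text{cut points}}\omega(y_l)+h\sum_{\text{other points}}\omega(y_l)\Big).
\]
Its average over $y_0\in[0,(m-1)h)$ is
\[
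\frac{1+(m-2)h}{(m-1)h(1-h)}\sum_iw_i .
\]
For $h=1/(1+\sqrt{m-1})$ this equals $C_m\sum_iw_i$. Some $y_0$ does at least as well as the average.
\end{proof}

We need two further lemmas.

\begin{lemma}\label{lem:mono}
Let $\tau$ take finitely many values, let $\xi,\zeta\ge0$ be non-decreasing functions of $\tau$, and let $F\subset(0,\infty)$. Then $\Xi_F(\xi)\le\Xi_F(\xi+\zeta)$.
\end{lemma}
\begin{proof}
We may assume that $\tau$ is not almost surely constant. Let $Q$ satisfy the constraints in $F$. Apply Lemma \ref{lem:hull} to the pairs $(S(s),(Q(\tau>s)-S(s))_+)$ with $0<S(s)<1$. By \eqref{eq:dpi}, the resulting $Q'$ has $\delta_{Q'}\le\delta_Q$, so it satisfies the same constraints. Also $Q'(\tau>s)\ge\max\{Q(\tau>s),S(s)\}$ for all $s$. Hence $E_{Q'}[\xi]\ge E_Q[\xi]$ and $E_{Q'}[\zeta]\ge E_P[\zeta]$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $V$ be either $L_H$ or $L_m$ with orders restricted to $(0,\infty)$. Let $A\ge0$ and $0<t\le1$. If $V(\tau)\le W(\tau)+A\,\Xi(\tau)$ for all finite-valued QoIs with $P(\tau>0)\le t$, then the same holds for all QoIs with $P(\tau>0)\le t$.
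\end{lemma}
\begin{proof}
Here ``finite-valued'' means taking finitely many values. First let $\tau$ be bounded and put $\tau'=\eps\lfloor\tau/\eps\rfloor$. Then $\tau_{J+\eps}\le\tau'_J$ for every $J$, and $\tau_{[0,\eps)}\le\eps$. So $V(\tau)\le V(\tau')+O(\eps)$. Since $W$ and $\Xi$ are continuous in the supremum norm, the inequality holds for $\tau$.

Now let $\tau$ be arbitrary. We may assume $W(\tau)<\infty$, and we claim that
\begin{equation}\label{eq:tail0}
W((\tau-s)_+)\to0\quad\text{as }s\to\infty .
\end{equation}
By Theorem \ref{thm:explicit}, $B(\tau)<\infty$. If that series has infinitely many terms, its tails bound $W((\tau-a_j)_+)$, and \eqref{eq:tail0} follows. Otherwise its last term is $W_{\lambda_j}((\tau-a_j)_+)$, with $a_j<\infty$. If $\lambda_j=\infty$, then $\beta<\infty$ and $W\le e^\beta E_P$, which gives \eqref{eq:tail0}. If $\lambda_j<\infty$, choose a positive $\lambda\ge\lambda_j$ with $\Lambda(\lambda)<\infty$. Lemma \ref{lem:int} gives $\|\tau\|_{1+1/\lambda}<\infty$, and \eqref{eq:tail0} follows from \eqref{eq:H}.

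Choose $0=s_0<s_1<\cdots\to\infty$ with $\sum_{k\ge1}W((\tau-s_k)_+)\le\eps$. A layer of the bounded QoI $\tau_{[s_k,s_{k+1})}$ is a layer of $\tau$. Hence
\begin{align*}
V(\tau)&\le\sum_{k\ge0}\Big((1+A)W(\tau_{[s_k,s_{k+1})})-A\,E_P[\tau_{[s_k,s_{k+1})}]\Big)\\
&\le(1+A)(W(\tau)+\eps)-A\,E_P[\tau].
\end{align*}
Now let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\tau=\sum_j\tau_{J_j}$, we have $W\le L_m\le L_1$. Using one layer gives $L_1\le\inf_\lambda W_\lambda$, and $\inf_\lambda W_\lambda\le H$ by H\"older's inequality. The layers $\tau_{[j\eps,(j+1)\eps)}\le\eps1_{\tau>j\eps}$ give
\[
L_1(\tau)\le\eps\sum_{j\ge0}q(S(j\eps))\le\eps+I(\tau).
\]
This proves \eqref{eq:chain}. By Lemma \ref{lem:reduce}, it remains to prove \eqref{eq:main} when $\tau$ takes finitely many values, using orders in $(0,\infty)$. We may assume that each value has positive probability.

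\emph{Step 1: optimality conditions.} Conditioning a density on $\tau$ preserves $E_Q[\tau]$ and does not increase any $D_\lambda$. We may therefore work in the compact simplex of densities that are functions of $\tau$. By compactness, $W(\tau)=\inf_FW_F(\tau)$, where $F$ ranges over the finite subsets of $\{\lambda>0:\Lambda(\lambda)<\infty\}$.

Fix such an $F$ and a maximizer $Q=fP$ for $W_F(\tau)$. The density $1$ satisfies all the inequality constraints strictly, so the Karush--Kuhn--Tucker conditions hold. They provide $a\in\R$, orders $\mu_1<\dots<\mu_n$ in $F$ whose constraints hold with equality, and multipliers $\pi_i>0$ with the following property: $\tau=a+\sum_i\pi_if^{\mu_i}$ where $f>0$, and $\tau\le a$ where $f=0$. With $\xi_i=\pi_if^{\mu_i}$, this gives
\begin{equation}\label{eq:KKT}
\tau=\min\{\tau,a\}+\sum_{i=1}^n\xi_i,\qquad\min\{\tau,a\}=a\quad Q\text{-a.s.}
\end{equation}

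If $f'P\in\B_{\mu_i}$, then $\|f'\|_{1+\mu_i}\le\|f\|_{1+\mu_i}$. H\"older's inequality gives $E_P[f'f^{\mu_i}]\le E_P[f^{1+\mu_i}]$. Thus
\[
\Xi_{\mu_i}(\xi_i)=E_Q[\xi_i]-E_P[\xi_i]\equiv w_i\ge0 .
\]
Put $w_0=a-E_P[\min\{\tau,a\}]\ge0$. By \eqref{eq:KKT},
\begin{equation}\label{eq:split}
\Xi_F(\tau)=w_0+\sum_{i=1}^nw_i .
\end{equation}

\emph{Step 2: the layers.} If $a\ge0$, use the bottom layer $[0,a]$. Its bias is at most $w_0$ for any choice of order. If $n=0$, this layer is all of $\tau$, and the estimate at the end of this step is immediate.

If $n\ge1$, then $\sigma(u)=a+\sum_i\pi_ie^{\mu_iu}$ is an increasing bijection from $\R$ onto $(a,\infty)$. Moreover, $\log f>u$ if and only if $\tau>\sigma(u)$. Apply Lemma \ref{lem:cover} with $\alpha_i=\pi_i\mu_i$ and any $C>C_m$. We have
\[
\xi_i=\int_\R k_i(u)\sigma'(u)1_{\log f>u}\,du=\int_a^\infty k_i(\sigma^{-1}(s))\,1_{\tau>s}\,ds .
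\]
Let $J_j=\sigma(U_j)\cap[0,\infty)$ and $F_j=\{\mu_i:\gamma_{ji}>0\}$. Then
\begin{equation}\label{eq:dom}
\sum_i\gamma_{ji}\xi_i-\tau_{J_j}=\int_a^\infty\Big(\sum_i\gamma_{ji}k_i(\sigma^{-1}(s))-1_{J_j}(s)\Big)1_{\tau>s}\,ds .
\end{equation}
The bracket is non-negative, so \eqref{eq:dom} is a non-negative, non-decreasing function of $\tau$. By Lemma \ref{lem:mono} and sublinearity,
\[
\Xi_{F_j}(\tau_{J_j})\le\Xi_{F_j}\Big(\sum_i\gamma_{ji}\xi_i\Big)\le\sum_i\gamma_{ji}\,\Xi_{\mu_i}(\xi_i)=\sum_i\gamma_{ji}w_i .
\]
Summing over the layers and using \eqref{eq:split}, we get
\[
L_m(\tau)-E_P[\tau]\le w_0+C\sum_{i=1}^nw_i\le C\,\Xi_F(\tau).
\]
Finally let $C\downarrow C_m$ and take the infimum over $F$.
\end{proof}

\section{Proofs of the Optimality and Exactness Properties}\label{app:properties}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix an integer $n\ge1$ and $0<\eps<1/(e(m+2))$, and let $T\to\infty$. On $\Omega=\{0,\dots,n\}$, set
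\[
q_k=Te^{\eps k}e^{-T^{2k-1}},\qquad P(\{k\})=q_ke^{-T^{2k}},\qquad\tau(k)=1/q_k\qquad(1\le k\le n).
\]
Put the remaining mass at $0$ and let $\tau(0)=0$. For $1\le i\le n$, let $\mu_i=T^{-1}-T^{-2i-1}$ and $\Lambda(\mu_i)=\log T+\eps i$. For all other $\lambda$, let $\Lambda(\lambda)=-\lambda\log P(\{n\})$. For large $T$ this $\Lambda$ is lower semicontinuous and has $\eta>0$. The constraints at orders other than the $\mu_i$, including $0$ and $\infty$, are vacuous.

Write $Q(\{k\})=q_kx_k$ for $k\ge1$, so that $E_Q[\tau]=\sum_kx_k$. The constraint of order $\mu_i$ is
\[
\sum_{k=1}^ne^{-\eps(i-k)}e^{-T^{2(k-i)-1}}x_k^{1+\mu_i}+O(1/T)\le1,
\]
where the error term is non-negative and comes from the point $0$. Uniformly for bounded $x$, the left side converges to
\[
s_i(x)=\sum_{k\le i}e^{-\eps(i-k)}x_k .
\]

\emph{The worst case.} The $i$th constraint bounds $x_i$, so the fully feasible vectors stay bounded. Their limit points satisfy $s_i(x)\le1$ for all $i$. Since $\sum_kx_k=s_n+(1-e^{-\eps})\sum_{i<n}s_i$, we obtain
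\begin{equation}\label{eq:Wsmall}
\limsup_{T\to\infty}W(\tau)\le1+n\eps .
\end{equation}

\emph{One layer.} Fix an interval $J$ and a set $G\subset\{1,\dots,n\}$ with $|G|\le m$. Let $\theta_k$ be the fraction of $[\tau(k-1),\tau(k))$ covered by $J$, and let $\ell=\sum_k\theta_k$. At most two of the $\theta_k$ lie strictly between $0$ and $1$. As $\tau(k-1)/\tau(k)\to0$, we have $E_Q[\tau_J]\ge(1-o(1))\sum_k\theta_kx_k$.

We claim that some $x\ge0$, bounded in terms of $n$ and $\eps$ only, satisfies
\begin{equation}\label{eq:LP}
s_i(x)\le1\quad(i\in G),\qquad\sum_k\theta_kx_k\ge\underline C_m\,\eps\ell\,\big(1-e\eps(m+2)\big).
\end{equation}
If $\eps\ell\le1/e$, a coordinate vector gives the value $\max_k\theta_k\ge\min\{1,\ell/2\}\ge e\eps\ell$, which suffices.

Suppose $\eps\ell>1/e$. Then $\{k:\theta_k=1\}=\{i_0+1,\dots,i_*\}$ has at least $\ell-2>0$ elements. If $G$ has no element $i\ge i_*$, take $x_{i_*}=n$ and all other coordinates zero. Otherwise, let $i_1<\dots<i_r=i_*$ be the distinct values of $\min\{i,i_*\}$ for $i\in G$ with $i>i_0$, so that $r\le m$. Put $y_j=\eps(i_j-i_{j-1}-1)$ and
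\[
x_{i_0+1}=e^{y_1},\qquad x_{i_{j-1}+1}=e^{y_j}-1\quad(2\le j\le r),
\]
with all other coordinates zero. Then $s_{i_1}=1$, and inductively $s_{i_j}\le e^{-y_j-\eps}+1-e^{-y_j}\le1$. Also $s_i=0$ for $i\le i_0$ and $s_i\le s_{i_*}$ for $i\ge i_*$.

The tangent to the exponential at $\log\underline C_m$ gives $e^y-1\ge\underline C_my-1/m$. Therefore
\[
\sum_k\theta_kx_k=1+\sum_{j=1}^r(e^{y_j}-1)\ge\underline C_m\sum_{j=1}^ry_j\ge\underline C_m\,\eps(\ell-2-m).
\]
Since $1/\ell<e\eps$, this proves \eqref{eq:LP}.

\emph{Summing over layers.} After multiplication by $1-o(1)$, the vector $x$ defines a model that satisfies the true constraints at the orders $\mu_i$, $i\in G$. The $o(1)$ is uniform in $J$ and $G$. Over any partition, the numbers $\ell$ sum to $n$. With \eqref{eq:Wsmall}, this gives
\[
\liminf_{T\to\infty}\frac{L_m(\tau)}{W(\tau)}\ge\underline C_m\big(1-e\eps(m+2)\big)\frac{n\eps}{1+n\eps}.
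\]
Let $n\to\infty$ and then $\eps\to0$. The bounds on $C_m^*$ follow from Theorem \ref{thm:main} and the fact that \eqref{eq:main} with a constant $C\ge1$ implies $L_m\le CW$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rare}]
H\"older's inequality gives $L_1\le L_H$, so only the last inequality needs proof. Choose $K\ge1$ with $5/(K(1-e^{-\eta/2}))\le\eps$. Let $\tau$ take finitely many values, and suppose that $A=\{\tau>0\}$ has $0<P(A)\le t$. Follow the proof of Theorem \ref{thm:main} with $m=1$, $C=5$, and a set $F$ that contains $2K+1$.

We first show that all the orders $\mu_i$ exceed $K$ when $t$ is small. By the Cauchy--Schwarz inequality,
\[
E_P[f^{1+K}1_A]\le\big(t\,e^{\Lambda(2K+1)}\big)^{1/2}.
\]
So $Q(A)\to0$ as $t\to0$, and the constant value $Q(A^c)/P(A^c)$ of $f$ on $A^c$ tends to $1$. For $\lambda\le K$ we have $\Phi_\lambda(z)\le\max\{\Phi_0(z),\Phi_K(z)\}\le1+z^{1+K}$. It follows that $\sup_{\lambda\le K}D_\lambda(Q)\to0$, at a rate that depends only on $\Lambda$ and $K$. But $b(\lambda)\ge\eta/(1+K)$ on $[0,K]$. So for small $t$, no constraint of order at most $K$ holds with equality.

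For small $t$ we also have $f>0$ on $A^c$. This forces $a\le0$ in \eqref{eq:KKT}, so the bottom layer vanishes.

By \eqref{eq:dom}, each remaining layer $\tau_j=\tau_{J_j}$ satisfies $\tau_j\le\gamma\xi_i=\gamma\pi_if^\mu$ for one index $i$, where $\gamma=\gamma_{ji}$ and $\mu=\mu_i>K$. Hence $E_P[\tau_j^{1+1/\mu}]\le(\gamma\pi_i)^{1/\mu}E_Q[\tau_j]$. Since $e^{\Lambda(\mu)}=E_P[f^{1+\mu}]$, the choice $c=1+1/\mu$ in \eqref{eq:H} and the weighted arithmetic--geometric mean inequality give
\[
H(\tau_j)\le E_Q[\tau_j]^{\frac\mu{1+\mu}}\big(\gamma E_Q[\xi_i]\big)^{\frac1{1+\mu}}\le E_Q[\tau_j]+\frac\gamma KE_Q[\xi_i].
\]
Moreover, $E_P[\xi_i]\le E_Q[\xi_i]/\|f\|_{1+\mu}\le e^{-\eta/2}E_Q[\xi_i]$, so $E_Q[\xi_i]\le w_i/(1-e^{-\eta/2})$. Summing over $j$, and using Lemma \ref{lem:cover} and \eqref{eq:split}, we find
\[
L_H(\tau)\le W_F(\tau)+\eps\,\Xi_F(\tau).
\]
Take the infimum over $F$ and apply Lemma \ref{lem:reduce}.
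\end{proof}

\end{document}
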